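\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Variance-Constrained Capacity of the Molecular Timing Channel with Synchronization Error, up to an Error Exponentially Small in the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular link that encodes messages in release times needs a clock, and the clock signal must itself diffuse through the medium. Egan, Deng, Elkashlan and Duong modeled this by a memoryless channel with three inverse Gaussian delays and a clipped output, and bounded its variance-constrained capacity. Their upper bound can exceed the capacity by an arbitrarily large amount. We give a formula $\Phi$, a convex minimization in two variables, such that the capacity lies between $\Phi-\log 2$ and $\Phi+3.33$ nats and differs from $\Phi$ by at most $K(1+\Phi)e^{-\Phi/2}$, where $K$ is an absolute constant. This holds for all distances, diffusion coefficients and nonnegative drifts, and for all nondegenerate mean, variance and peak constraints. The order of the error is sharp for this formula. A consequence is that a late receiver clock changes the growth of the capacity. With no peak constraint, fixed positive drifts and vanishing diffusion, the pre-log is the Markov or Cantelli bound on the probability of releasing late enough to avoid clipping.
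\end{abstract}

\section{Introduction}

Engineered cells and nano-scale devices can exchange messages by choosing when to release a molecule. If the molecule diffuses with drift and the two ends share a clock, the result is the additive inverse Gaussian noise (AIGN) channel. Its capacity was bounded in \cite{Srinivas,Chang}. Li, Moser and Guo \cite{LMG} determined it asymptotically under mean and peak constraints, as either the allowed delay or the drift tends to infinity. Bounds for zero drift appear in \cite{Farsad1}, and drift-free signaling without a shared clock is analyzed in \cite{Farsad2}.

Egan \emph{et al.} \cite{Egan} added a molecular clock to the AIGN model, together with a constraint on the variance of the release time. The noise then takes both signs, and a molecule that arrives before the receiver's slot opens is recorded as a zero. Their main theorem is an upper bound on the capacity. As they observed, it is loose at low drift. Their lower bound never exceeds one bit.

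We know of no later work that closes this gap, and general results do not cover the channel. The constant-gap bounds of \cite{MNT} require log-concave noise, which excludes inverse Gaussian (IG) delays. The maximum-entropy asymptotics of \cite{LMW,MaWigger} concern Gaussian noise without clipping. Here the shape of the noise ranges from nearly Gaussian to a law with no mean, and clipping can erase most of the input range.

In this paper, we determine the capacity up to an error that is always bounded and decays exponentially in the capacity itself. The constants do not depend on any parameter. Hence the error vanishes along \emph{every} sequence of channels and constraints whose capacity diverges. We also show that the rate of decay is sharp for our formula. Perfect synchronization is a special case, where the result makes asymptotics such as those of \cite{LMG} uniform and adds the variance constraint.

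The upper bounds use the duality method \cite{LM}, with test densities that have a main part and added tails, as in \cite{LMW,TKB}. We also use the classical representation of a unimodal law as a mixture of uniform laws, in the form that underlies layered entropy \cite{HegazyLi,Li}. The main new steps are a tail estimate that is uniform over sums and differences of IG delays, and a test density that is raised near the edges of the input range at all scales.

Two practical conclusions follow. For large mean delay, a simple capacity approximation holds uniformly down to zero drift, which addresses the low-velocity problem left open in \cite{Egan}. At weak diffusion, a sufficiently late receiver clock reduces the pre-log below one.

\section{System Model}

\subsection{Network and Channel Model}

We use the model of \cite{Egan}. Clock molecules travel distances $d_T,d_R\ge0$ to the transmitter and the receiver, with drift $v_C\ge0$, and arrive after times $E_T$ and $E_R$. The transmitter then waits for a time $X$ and releases one information molecule. This molecule covers a distance $d>0$, with drift $v_I\ge0$, in a time $N$. The variables $X,N,E_T,E_R$ are independent, and slots do not interfere. The receiver observes
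\begin{align}
Z=\max\{X+W,0\},\qquad W=N+E_T-E_R .
\end{align}

Each delay is the first hitting time of a Wiener process with variance parameter $\sigma^2>0$. A link of length $d_i$ and drift $v_i$ therefore has an IG delay with $\mu_i=d_i/v_i$ and $\lambda_i=d_i^2/\sigma^2$, where $i\in\{N,T,R\}$. With $\nu_i=d_iv_i/\sigma^2$, its characteristic function is
\begin{align}\label{eq:cf}
\exp\Big(\nu_i-\sqrt{\nu_i^2-2\mathrm{j}\lambda_i\omega}\Big).
\end{align}
Zero drift gives the L\'evy law, and $d_T=d_R=0$ gives perfect synchronization. Logarithms are natural, $H_b$ is the binary entropy function, and $y^+=\max\{y,0\}$.

\subsection{Noise Width and Clipping Threshold}

Each nonzero delay is infinitely divisible with L\'evy density $k(x)/x$ on $x>0$, where $k(x)=\sqrt{\lambda_i/(2\pi x)}\,e^{-v_i^2x/(2\sigma^2)}$. Since $k$ decreases, the delay is self-decomposable. This property is preserved by sign changes and independent sums. Yamazato's theorem \cite{Yamazato} states that every self-decomposable law on $\mathbb{R}$ is unimodal. Thus $W$ has a unimodal density, which is continuous because its characteristic function is integrable.

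Let $-t$ be a mode of $W$, and put
\begin{align}
\tau=e^{h(W)},\qquad V=W+t .
\end{align}
Observing $Z$ is equivalent to observing $Y=\max\{X+V,t\}$. We therefore call $t$ the \emph{threshold} and $\tau$ the \emph{noise width}. Lemma~\ref{lem:noise} below shows that $0<\tau<\infty$.

Let $f$ be the density of $V$ and $M=f(0)$ its maximum. Given $V$, draw a level $S$ uniformly from $(0,f(V))$. Given $S$, the noise $V$ is then uniform on the interval $\{f>S\}$, which contains $0$. We denote the length of this interval by $\Delta$.

\section{Variance-Constrained Capacity}

We study
\begin{align}
C=\sup\{I(X;Z):\ &0\le X\le A,\notag\\
&\E[X]=m,\ \E[X^2]\le a\},
\end{align}
where, throughout, $0<m<A\le\infty$ and $m^2<a<\infty$. The case $A=\infty$ is the capacity defined in \cite{Egan}.

For $\alpha\in\mathbb{R}$ and $\beta\ge0$, let $w(x)=e^{-\alpha x-\beta x^2}$ on $[0,A]$ and $w=0$ elsewhere. Write $w^*=\sup w$ and $\bar w=\int_t^\infty w(x)dx$. Our formula for the capacity is
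\begin{align}\label{eq:Phi}
\Phi&=\inf_{\alpha\in\mathbb{R},\,\beta\ge0}\Psi(\alpha,\beta),\\
\Psi(\alpha,\beta)&=\alpha m+\beta a+\log\Big(w^*+\frac{\bar w}{\tau}\Big).\notag
\end{align}
The function $\Psi$ is convex, and $\Phi\ge0$ because $w^*\ge w(m)$. The physical parameters enter only through $t$ and $\tau$.

The formula describes a simple way of signaling. Call an input \emph{two-part} if it equals a constant $x_0\in[0,A]$ with probability $1-p$, and otherwise has a density $g$ on $(t^+,A)$.

\begin{lemma}[Two-part inputs]\label{lem:input}
If $t\ge A$, then $\Phi=0$. If $t<A$, then
\begin{align}\label{eq:primal}
\Phi=\max\big\{H_b(p)+p\,(h(g)-\log\tau)\big\}
\end{align}
over feasible two-part inputs. In this case (\ref{eq:Phi}) has a minimizer. With the corresponding $w$, the maximum is attained by $p=\bar w/(\tau w^*+\bar w)$, $g=w/\bar w$ on $(t^+,A)$, and some $x_0$ with $w(x_0)=w^*$.
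\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

For example, let $A=\infty$, $a\ge2m^2$ and $t<m$. A shifted exponential in (\ref{eq:primal}) and $(\alpha,\beta)=(1/m,0)$ in (\ref{eq:Phi}) give
\begin{align}\label{eq:exp}
\log\frac{e(m-t^+)}{\tau}\le\Phi\le\log\frac{e(m+\tau)}{\tau}.
\end{align}

\subsection{Capacity Upper Bound}

Our main result has two parts. The first has explicit constants, and the second is asymptotically exact.

\begin{theorem}[Capacity upper bound]\label{thm:ub}
Define
\begin{align}
U=\inf_{\alpha\in\mathbb{R},\,\beta\ge0}\Big\{\alpha m+\beta a+\E\log\Big(2w^*+\frac{\bar w}{\Delta}\Big)\Big\}.
\end{align}
There is an absolute constant $K$ such that, for all channel parameters and constraints as above,
\begin{align}
C&\le U\le\Phi+3.33,\label{eq:ub1}\\
C&\le\Phi+K(1+\Phi)e^{-\Phi/2}.\label{eq:ub2}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ub}.
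\end{proof}

For comparison, the bound of \cite[Theorem~1]{Egan} has the form
\[
\log\big(e(m+\mu_N+\mu_T)\big)-\gamma-\vartheta\,h(N+E_T),
\]
with $0\le\vartheta\le1$ and $\gamma\le\min\{h(N),0\}$. Considering the two signs of $h(N+E_T)$, and using $h(N)\le h(N+E_T)$, we see that it is at least
\begin{align}
U_0=\log\big(e(m+\mu_N+\mu_T)\big)-h(N+E_T).
\end{align}
This is the bound of \cite{Srinivas} for a receiver that observes $X+N+E_T$. So $\min\{U,U_0\}$ is never worse than the bound of \cite{Egan}, and the improvement is unbounded in two regimes. As $v_I\to0$, $U_0$ diverges while $\Phi\le\log(e(m+\tau)/\tau)$ stays bounded. At weak diffusion, $U_0$ can have the wrong pre-log (Corollary~\ref{cor:weak}).

\subsection{Capacity Lower Bound}

The input of Lemma~\ref{lem:input} gives a matching lower bound. The key observation is that, for a release after the threshold, clipping can only move the noise toward its mode.

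\begin{theorem}[Capacity lower bound]\label{thm:lb}
There is an absolute constant $K$ such that, in the setting of Theorem~\ref{thm:ub},
\begin{align}
C\ge\Phi-\min\big\{\log2,\ K(1+\Phi)e^{-\Phi/2}\big\}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lb}.
\end{proof}

Together, the theorems give $|C-\Phi|\le K(1+\Phi)e^{-\Phi/2}$. Neither the exponent nor the factor $1+\Phi$ can be improved.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\sigma$ and the distances, with $d_R>0$. Let $v_I=v_C=0$, $A=\infty$ and $a\ge2m^2$. Then $\Phi\to\infty$ as $m\to\infty$, and there is $c>0$ such that, for all large $m$,
\begin{align}
C\ge\Phi+c\,(1+\Phi)e^{-\Phi/2}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Asymptotic Results}

We now evaluate the capacity in two regimes, with $A=\infty$. Both corollaries are proved in Appendix~\ref{app:cor}. The first includes arbitrarily low velocities.

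\begin{corollary}[Large mean delay]\label{cor:low}
Let $A=\infty$, $a\ge2m^2$ and $\bar\lambda=\lambda_N+\lambda_T+\lambda_R$. As $m/\bar\lambda\to\infty$,
\begin{align}
C=\log(em)-h(W)+O\Big(\sqrt{\bar\lambda/m}\,\log(m/\bar\lambda)\Big).
\end{align}
The implied constant is absolute. In particular, it does not depend on $v_I,v_C\ge0$.
\end{corollary}

The second regime shows the effect of clipping. For positive drifts, put $s^2=a-m^2$ and
\begin{align*}
t_0&=\frac{d_R-d_T}{v_C}-\frac{d}{v_I},\\
\tau_0^2&=2\pi e\,\sigma^2\Big(\frac{d}{v_I^3}+\frac{d_T+d_R}{v_C^3}\Big).
\end{align*}

\begin{corollary}[Weak diffusion]\label{cor:weak}
Let $A=\infty$ and $v_I,v_C>0$, and let $\sigma\to0$ with all other parameters fixed.

If $t_0<m$, then $C=h_{\max}-\log\tau_0+o(1)$. Here $h_{\max}$ is the largest entropy of a density on $(t_0^+,\infty)$ with mean $m$ and variance at most $s^2$.

If $t_0\ge m$, then
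\begin{align}\label{eq:prelog}
C=p_0\Big(\log\frac{b}{\tau_0}-\log\log\frac{b}{\tau_0}\Big)+H_b(p_0)+o(1).
\end{align}
For $t_0<a/m$, the constants are $p_0=m/t_0$ and $b=t_0$. For $t_0\ge a/m$, they are
\[
p_0=\frac{s^2}{s^2+(t_0-m)^2},\qquad b=\frac{s^2+(t_0-m)^2}{2(t_0-m)} .
\]
\end{corollary}

The pre-log $p_0$ is the bound on $\Pr(X\ge t_0)$ given by Markov's inequality in the first range and by Cantelli's inequality in the second. Thus a tight variance constraint can cost a fixed fraction of the capacity when the receiver's clock is late.

When $t_0\le0$, the corollary shows that the loss relative to perfect synchronization tends to
\begin{align}
\frac12\log\Big(1+\frac{d_T+d_R}{d}\,\frac{v_I^3}{v_C^3}\Big).
\end{align}
For equal distances, this is about $0.79$ bit at $v_C=v_I$ and $0.16$ bit at $v_C=2v_I$. At weak diffusion, this proves the suggestion of \cite{Egan}, drawn there from plots of an upper bound, that a moderately fast clock suffices.

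\section{Conclusion}

Up to an error that is bounded and exponentially small in the capacity, the three links affect the capacity only through the mode and the entropy of their combined delay. A release time drawn from one atom and one truncated exponential or Gaussian density achieves this accuracy. Our estimates are additive, so they do not determine the order of the capacity when it is close to zero. We have also not optimized the constants $3.33$ and $K$.

\appendices

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Neither $C$, $U$ nor $\Phi$ depends on the unit of time. In this appendix and the next, we choose the unit so that $\tau=1$, that is, $h(V)=0$. All implied constants in these two appendices are absolute. The IG law enters only through unimodality and the following lemma.

\begin{lemma}[Uniform noise estimates]\label{lem:noise}
In any unit of time, $h(V)$ is finite and, for $y>0$,
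\begin{align}\label{eq:tail}
\Pr(|V|>y)\le\Pr(\Delta>y)\le\sqrt{11/(My)}.
\end{align}
Moreover, $\kappa=\log(M\tau)$ satisfies $0\le\kappa\le6.5$, and
\[
\E[\tau/\Delta]=e^\kappa,\qquad \E\log(\tau/\Delta)\le\log(1+\kappa).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

Let $P_x$ be the law of $Y$ given $X=x$. The duality bound \cite{LM} states that, for every finite measure $Q$,
\begin{align}\label{eq:dual}
I(X;Y)\le\E[D(X)]+\log Q(\mathbb{R}),
\end{align}
where $D(x)=\int\log(dP_x/dQ)\,dP_x$.

\subsection{Proof of (\ref{eq:ub1})}

Since $S$ is independent of $X$, we have $I(X;Y)\le I(X;Y|S)$. Fix $(\alpha,\beta)$ with $\Psi$ finite, and condition on $S$, so that $V$ is uniform on an interval $G\ni0$ of length $\Delta$. As in Shtarkov's construction \cite{Shtarkov}, let $Q$ have an atom $w^*$ at $t$ and density $\Delta^{-1}\sup_{v\in G}w(y-v)$ on $y>t$. Then $w(x)P_x\le Q$, so $D(x)\le\alpha x+\beta x^2$.

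Each superlevel set of $w$ is an interval, and adding $G$ to it adds a set of length at most $\Delta$. Integrating over the levels gives $Q(\mathbb{R})\le2w^*+\bar w/\Delta$. Applying (\ref{eq:dual}) and averaging over $S$ yields $C\le U$.

Next, $U\le\Phi+\Gamma$ with $\Gamma=\E\log\max\{2,1/\Delta\}$. If $\kappa\le3.25$, Jensen's inequality gives $\Gamma\le\log(2+e^\kappa)<3.33$. Otherwise,
\begin{align*}
\Gamma&=\E\log(1/\Delta)+\int_1^\infty\Pr(2\Delta>y)\frac{dy}{y}\\
&\overset{(a)}{\le}\log(1+\kappa)+2\sqrt{22}\,e^{-\kappa/2}\overset{(b)}{<}3.30 .
\end{align*}
Step $(a)$ is Lemma~\ref{lem:noise}. For $(b)$, the inequality $e^{\kappa/2}<\sqrt{22}(1+\kappa)$ holds at both ends of $[3.25,6.5]$, and so throughout by convexity. The expression therefore decreases on this interval, and its value at $3.25$ is below $3.30$. \hfill$\square$

\subsection{Proof of (\ref{eq:ub2})}

By (\ref{eq:ub1}), we may assume that $\Phi$ exceeds a large absolute constant. In particular, $t<A$. Take $w,p,g,x_0$ from Lemma~\ref{lem:input}, and define on $[0,A]$ the convex function
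\[
\phi(x)=\alpha x+\beta x^2+\log(w^*+\bar w).
\]
Every feasible input satisfies $\E[\phi(X)]\le\Phi$. Also, $e^{-\phi}=pg$ on $[t^+,A]$, and $\phi\ge\phi(x_0)=-\log(1-p)$ on $[0,A]$. Let $x_1$ maximize $g$ on $[t^+,A]$, and put
\[
\ell=1/g(x_1),\qquad L=\log\ell,\qquad\epsilon=\ell^{-1/2}.
\]

\begin{lemma}\label{lem:shape}
We have $\Phi\le\log(1+e\ell)$. For $x\in[t^+,A]$,
\begin{align}\label{eq:shape}
\phi(x)\ge L,\qquad|x-x_1|\le\ell\,(1+\phi(x)-L).
\end{align}
For $x\in[0,A]$ with $x\ge t-\ell$, we have $\phi(x)\ge L-1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

The first claim gives $\ell\ge e^{\Phi-2}$. Hence $\ell$ is large, and
\begin{align}\label{eq:rate}
L\epsilon=O\big((1+\Phi)e^{-\Phi/2}\big).
\end{align}
By (\ref{eq:dual}), it suffices to find $Q$ with $Q(\mathbb{R})\le1+O(L\epsilon)$ and
\begin{align}\label{eq:goal}
D(x)\le\phi(x)+O(L\epsilon)\quad\text{for all }x\in[0,A].
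\end{align}

\emph{The test measure.} Let $J=\{x\in[t^+,A]:\phi(x)\le2L\}$, which is a compact interval or is empty. Let $\mathcal{E}$ consist of $t$, $x_1$ and the endpoints of $J$. This set has at most four points, and $t$ is the smallest. Let $\rho(y)$ be the distance from $y$ to $\mathcal{E}$. For $y\in\mathbb{R}\setminus\mathcal{E}$, define
\begin{align}\label{eq:q}
q(y)={}&e^{-\phi(y)}\mathbf{1}_J(y)\Big(1+\frac{60L}{\sqrt{\rho(y)}}\Big)\notag\\
&+\frac{e^2}{\ell}\mathbf{1}\{\rho(y)\le2\sqrt\ell\}+\frac{\ell^{-3/2}}{(1+\rho(y)/\ell)^{2}} .
\end{align}
Let $Q$ be the image of $q(y)dy$ under $y\mapsto\max\{y,t\}$, plus an atom of mass $1-p+\epsilon$ at $t$.

Since $e^{-\phi}\le1/\ell$ on $J$, splitting at $\rho=\ell$ gives $\int_Je^{-\phi}\rho^{-1/2}\le16\epsilon+\epsilon$. The last two terms of (\ref{eq:q}) have masses at most $16e^2\epsilon$ and $8\epsilon$. As $\int_Je^{-\phi}\le p$, we obtain $Q(\mathbb{R})\le1+O(L\epsilon)$.

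Data processing and $h(V)=0$ give
\begin{align}\label{eq:unclip}
D(x)\le-\E\log q(x+V).
\end{align}
The last term of (\ref{eq:q}) gives
\begin{align}\label{eq:crude}
-\log q(x+v)\le\tfrac32L+2\log\Big(1+\frac{\rho(x)}{\ell}\Big)+R(v),
\end{align}
where $R(v)=2\log(1+|v|/\ell)$. Since $M\ge1$, (\ref{eq:tail}) gives $\Pr(|V|>y)\le\sqrt{11/y}$, and so
\[
\E[R(V)]\le2\int_0^\infty\frac{\sqrt{11/y}}{\ell+y}\,dy=O(\epsilon).
\]
We check (\ref{eq:goal}) in four cases, which cover $[0,A]$. Write $r=\rho(x)$.

\emph{Case 1: $r\le\sqrt\ell$.} Here $x\ge t-\ell$, so $\phi(x)\ge L-1$. If $|V|\le\sqrt\ell$, the second term of (\ref{eq:q}) gives $-\log q(x+V)\le L-2$. The complementary event has probability $O(\ell^{-1/4})$, and on it we use (\ref{eq:crude}). By (\ref{eq:unclip}),
\[
D(x)\le L-2+O(L\ell^{-1/4})\le\phi(x).
\]

\emph{Case 2: $x\in J$ and $r>\sqrt\ell$.} The interval $[x-r,x+r]$ lies in $J$, where $L\le\phi\le2L$. For $|v|\le r/2$, convexity gives $\phi(x+v)\le\phi(x)+L|v|/r$, and $\rho(x+v)\le2r$. Thus
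\[
-\log q(x+v)\le\phi(x)+\frac{L|v|}{r}-\log\Big(1+\frac{60L}{\sqrt{2r}}\Big).
\]
For $|v|>r/2$, we use (\ref{eq:crude}). By (\ref{eq:shape}), $r\le\ell(1+L)$, and $2\log(2+L)\le L/2$ for large $\ell$. Hence
\[
-\log q(x+v)\le2L+R(v)\le\phi(x)+L+R(v).
\]
Combining the two ranges,
\begin{align*}
D(x)-\phi(x)&\le L\,\E\min\{1,2|V|/r\}+O(\epsilon)\\
&\quad-\Pr(|V|\le r/2)\log\Big(1+\frac{60L}{\sqrt{2r}}\Big)\\
&\overset{(c)}{\le}\frac{L}{\sqrt r}\Big(2\sqrt{22}-\frac{15}{\sqrt2}\Big)+O(\epsilon).
\end{align*}
In $(c)$, the first term is bounded by integrating the tail estimate. For the last term, when $\ell$ is large, the probability is at least $1/2$ and $60L/\sqrt{2r}\le1$, so $\log(1+y)\ge y/2$ applies. Since $2\sqrt{22}<15/\sqrt2$, (\ref{eq:goal}) follows.

\emph{Case 3: $x\in[t^+,A]\setminus J$.} Put $u=\phi(x)-L>L$. By (\ref{eq:shape}), (\ref{eq:unclip}) and (\ref{eq:crude}), for large $\ell$,
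\[
D(x)\le\tfrac32L+2\log(2+u)+O(\epsilon)\le L+u=\phi(x).
\]

\emph{Case 4: $x<t$ and $r=t-x>\sqrt\ell$.} Here we bound $D(x)$ directly. Since $Q(\{t\})\ge1-p+\epsilon$, the output $Y=t$ contributes at most $\min\{\phi(x),L/2\}$. An output above $t$ requires $V>r$, and then $\rho(x+V)\le V$. Using $f\le e^{6.5}$,
\[
\log\frac{f(V)}{q(x+V)}\le6.5+\tfrac32L+R(V).
\]
Consequently,
\[
D(x)\le\min\{\phi(x),L/2\}+O(L/\sqrt r)+O(\epsilon).
\]
If $r\ge\ell$, this is (\ref{eq:goal}). If $r<\ell$, then $\phi(x)\ge L-1$, while $D(x)\le L/2+O(L\ell^{-1/4})\le L-1$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\begin{proof}
If $t\ge A$, then $\Phi=0$ and there is nothing to prove. Otherwise, use the optimal input of Lemma~\ref{lem:input}, and let $B=\mathbf{1}\{X\ne x_0\}$.

When $B=1$ we have $X>t$, so $Y-X=\max\{V,t-X\}$ lies between $V$ and $0$. Unimodality gives $f(Y-X)\ge f(V)$. For each $y$, the function $x\mapsto f(y-x)$ is a density, so
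\[
h(X|Y,B=1)\le-\E[\log f(Y-X)|B=1]\le h(V)=0 .
\]
By the chain rule and (\ref{eq:primal}),
\begin{align*}
I(X;Y)&=I(B;Y)+p\,I(X;Y|B=1)\\
&\ge H_b(p)-H(B|Y)+p\,h(g)=\Phi-H(B|Y).
\end{align*}
This proves $C\ge\Phi-\log2$. By (\ref{eq:rate}), it remains to show that $H(B|Y)=O(L\epsilon)$ when $\Phi$ is large.

If $x_0\ge t-\ell$, Lemma~\ref{lem:shape} gives $1-p=e^{-\phi(x_0)}\le e/\ell$, so $H(B)=O(L/\ell)$. If $x_0<t-\ell$, estimate $B$ by $\mathbf{1}\{Y>t\}$. By (\ref{eq:tail}) and $g\le1/\ell$, the error probability is at most
\[
\Pr(V>\ell)+\int_t^\infty g(x)\sqrt{\frac{11}{x-t}}\,dx\le4\sqrt{11}\,\epsilon,
\]
where we split the integral at $t+\ell$. Fano's inequality gives $H(B|Y)=O(L\epsilon)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Constants here may depend on the fixed law of $W$. For $x\ge0$, let $F(x)=\Pr(W\le-x)$. It lies between $\Pr(N+E_T\le1)\Pr(E_R>x+1)$ and $\Pr(E_R\ge x)$. Since $E_R$ has the L\'evy law, $F(x)\asymp(1+x)^{-1/2}$. Unimodality and (\ref{eq:tail}) give $f_W(y)=O((1+|y|)^{-3/2})$. Hence $f_W(y)/F(x)\le c_1/(1+x)$ for $y\le-x$ and some constant $c_1$.

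Let $X$ be exponential with mean $m$. This input is feasible, and $\eta=\Pr(Z=0)=\E[F(X)]\asymp m^{-1/2}$. Let $\tilde h$ denote entropy relative to Lebesgue measure plus a unit atom at $0$. Given $W$ and the event $Z>0$, the output is a shifted exponential with entropy $\log(em)$, by memorylessness. Conditioning reduces entropy, so
\[
\tilde h(Z)\ge H_b(\eta)+(1-\eta)\log(em).
\]
On the other hand,
\begin{align*}
\tilde h(Z|X=x)&=h(W)+\int_{-\infty}^{-x}f_W(y)\log\frac{f_W(y)}{F(x)}\,dy\\
&\le h(W)+F(x)\log\frac{c_1}{1+x}.
\end{align*}
Subtracting,
\[
I(X;Z)\ge\log\frac{em}{\tau}+H_b(\eta)-\E\Big[F(X)\log\frac{c_1em}{1+X}\Big].
\]
The expectation is at most a constant times $\E[X^{-1/2}(\log(c_1em/X))^+]$, which is $O(m^{-1/2})$ by scaling. Also, $H_b(\eta)\asymp m^{-1/2}\log m$, and $\Phi=\log(em/\tau)+O(1/m)$ by (\ref{eq:exp}). The claim follows.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

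\begin{proof}[Proof of Corollary~\ref{cor:low}]
A nonnegative drift only shortens a hitting time. Each delay therefore exceeds $y$ with probability at most $\sqrt{\bar\lambda/y}$, and a union bound gives $\Pr(|W|\le243\bar\lambda)\ge2/3$. Thus $1/M=O(\bar\lambda)$, and $\tau=O(\bar\lambda)$ by Lemma~\ref{lem:noise}. The same lemma gives $\Pr(|W+t|\le99\tau)\ge2/3$. The two events intersect, so $|t|=O(\bar\lambda)$.

By (\ref{eq:exp}), $\Phi=\log(em/\tau)+O(\bar\lambda/m)$, and in particular $\Phi\ge\log(m/\bar\lambda)-O(1)$. Now apply Theorems~\ref{thm:ub} and~\ref{thm:lb}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
We have $t_0=-\E[W]$ and $\tau_0^2=2\pi e\operatorname{Var}W$. Since $\operatorname{Var}W\ge\E[\Delta^2]/12$,
\[
|t-t_0|=|\E[V]|\le\E[\Delta]=O(\sigma).
\]
An IG variable $T$ has $h(T)=\frac12\log(2\pi e/\lambda)+\frac32\E\log T$ and $\E[1/T]=1/\mu+1/\lambda$. By Jensen's inequality,
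\[
h(T)\ge\tfrac12\log(2\pi e\operatorname{Var}T)-\tfrac32\log(1+\mu/\lambda).
\]
The entropy power inequality and the Gaussian entropy bound now give $\tau/\tau_0\to1$. It suffices to prove the stated expansions for $\Phi$, since they imply $\Phi\to\infty$ and hence $C-\Phi\to0$.

Let $t_0<m$. The density attaining $h_{\max}$ is a shifted exponential if $s\ge m-t_0^+$, and otherwise a truncated Gaussian of variance $s^2$ \cite{DW}. Its parameters $(\alpha,\beta)$ give $\Psi=h_{\max}-\log\tau+o(1)$. Conversely, contracting this density about $m$ by a factor $1-O(\sigma)$ moves its support above $t^+$. Then (\ref{eq:primal}) with $p=1$ gives the same value.

Let $t_0\ge m$, and put $\Lambda=\log(b/\tau_0)$. Define $\chi(x)=x/t_0$ if $t_0<a/m$. Otherwise define $\chi(x)=(x-\xi)^2/(t_0-\xi)^2$, where $\xi=m-s^2/(t_0-m)$. In both cases $\chi$ is convex and nonnegative on $[0,\infty)$, with $\chi(t_0)=1$ and $\chi'(t_0)=1/b$. Replacing $x$ and $x^2$ in $\chi$ by $m$ and $a$ gives $p_0$.

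Take $\alpha x+\beta x^2=\theta(\chi(x)-\chi(0))$, with $\theta=\Lambda-\log\Lambda+y$ and $y$ fixed. Bounding $\chi$ below by its tangent at $t_0$,
\begin{align*}
\Phi&\le\theta p_0+\log\Big(1+\frac{b}{\theta\tau}e^{-\theta-\theta(t-t_0)/b}\Big)\\
&=p_0(\Lambda-\log\Lambda)+p_0y+\log(1+e^{-y})+o(1).
\end{align*}
The infimum of $p_0y+\log(1+e^{-y})$ is $H_b(p_0)$. This proves the upper half of (\ref{eq:prelog}).

For the lower half, let $u=b/\Lambda$, and let $g$ be the density of $t$ plus an exponential variable of mean $u$. Note that $|t-t_0|=o(u)$. If $t_0<a/m$, take $x_0=0$ and $p=m/(t+u)$. The second moment then tends to $mt_0<a$. If $t_0\ge a/m$, put $\delta=t+u-m$ and take
\[
x_0=m-\frac{s^2-u^2}{\delta},\qquad p=\frac{s^2-u^2}{s^2-u^2+\delta^2}.
\]
For small $\sigma$, we have $\delta\ge s^2/m$, so $x_0\ge0$, and the variance is $s^2-u^2+pu^2\le s^2$.

Both inputs have mean $m$, are feasible for small $\sigma$, and satisfy $p=p_0(1-1/\Lambda)+o(1/\Lambda)$. By (\ref{eq:primal}),
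\begin{align*}
\Phi&\ge H_b(p)+p\,(1+\Lambda-\log\Lambda+o(1))\\
&=p_0(\Lambda-\log\Lambda)+H_b(p_0)+o(1).\qedhere
\end{align*}
\end{proof}

\section{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:input}]
If $t\ge A$, then $\Psi(0,0)=0$. Let $t<A$. For any two-part input, the log-sum inequality gives
\[
(1-p)\log\frac{w(x_0)}{1-p}+\int pg\log\frac{w}{\tau pg}\le\log\Big(w^*+\frac{\bar w}{\tau}\Big).
\]
For a feasible input, this shows that the objective in (\ref{eq:primal}) is at most $\Psi(\alpha,\beta)$. Equality holds for the stated $p,g,x_0$ provided that
\begin{align}\label{eq:kkt}
\E[X]=m,\quad\E[X^2]\le a,\quad\beta(a-\E[X^2])=0 .
\end{align}

Choose $\delta>0$ with $m\pm\delta\in[0,A]$ and $(m+\delta)^2<a$. From $w^*\ge w(m\pm\delta)$, we get $\Psi\ge|\alpha|\delta+\beta(a-(m+\delta)^2)$. By Fatou's lemma $\Psi$ is lower semicontinuous, so it has a minimizer.

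Near the minimizer, $\Psi$ is the maximum, over $x_0$ in a compact interval, of the convex functions $\alpha m+\beta a+\log(w(x_0)+\bar w/\tau)$. At a maximizing $x_0$, the gradient is $(m-\E[X],a-\E[X^2])$, computed for the stated two-part input and taken one-sided at $\beta=0$.

If $(\alpha,\beta)\ne(0,0)$, the maximizer $x_0$ is unique, and the first-order conditions are (\ref{eq:kkt}) by Danskin's theorem. If $(\alpha,\beta)=(0,0)$, then $A<\infty$, and every $x_0$ is a maximizer and gives the same $p$ and $g$. The subdifferential is the convex hull of the gradients, so (\ref{eq:kkt}) holds with a random $x_0$. Replacing $x_0$ by its mean preserves (\ref{eq:kkt}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By (\ref{eq:cf}), $|\E e^{\mathrm{j}\omega V}|=e^{-\Theta(\omega)}$, where, for $\omega>0$,
\[
\frac{\Theta(\omega)}{\sqrt\omega}=\sum_i\Big(\operatorname{Re}\sqrt{z_i^2-2\mathrm{j}\lambda_i}-z_i\Big),\qquad z_i=\frac{\nu_i}{\sqrt\omega}.
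\]
Each nonzero summand is nonincreasing in $z_i$, because $|z_i/\sqrt{z_i^2-2\mathrm{j}\lambda_i}|\le1$. Hence $\Theta(\omega)/\sqrt\omega$ is nondecreasing. Choose $\omega_0>0$ with $\Theta(\omega_0)=1$. Then $0\le\Theta(\omega)\le\sqrt{\omega/\omega_0}$ for $\omega\le\omega_0$, and $\Theta(\omega)\ge\sqrt{\omega/\omega_0}$ for $\omega\ge\omega_0$. Fourier inversion gives
\[
M\le\frac1\pi\int_0^\infty e^{-\Theta(\omega)}d\omega\le\frac{1+4/e}{\pi}\,\omega_0<0.79\,\omega_0 .
\]

Given $S$, the characteristic function of $V$ has modulus at most $\min\{1,2/(\omega\Delta)\}$. Taking $\omega=6/y$ gives
\[
1-\Theta(6/y)\le e^{-\Theta(6/y)}\le1-\tfrac23\Pr(\Delta>y).
\]
So $\Pr(\Delta>y)\le\sqrt{13.5/(\omega_0y)}$ when $\omega_0y\ge6$, and this bound is trivial otherwise. Since $13.5\times0.79<11$ and $|V|\le\Delta$, (\ref{eq:tail}) follows. A bounded density with this tail has finite entropy, and $\kappa=\E\log(M/f(V))\ge0$.

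The density of $S$ at $y\in(0,M)$ is the length of $\{f>y\}$. Hence $\E[1/\Delta]=M$ and $h(S)=-\E\log\Delta$, which is finite by (\ref{eq:tail}) and $\E[1/\Delta]<\infty$. Also, $\E\log S=-h(V)-1$. The nonnegative variable $\log(M/S)$ thus has mean $1+\kappa$ and entropy
\[
h(S)-\E\log S=\E\log(\tau/\Delta)+1 .
\]
Comparison with the exponential law of the same mean gives $\E\log(\tau/\Delta)\le\log(1+\kappa)$. (For a related comparison in the discrete setting, see \cite{Li}.)

Finally, (\ref{eq:tail}) gives $\E\log(M\Delta/11)\le\int_1^\infty y^{-3/2}dy=2$. Therefore
\[
\kappa=\E\log\frac{\tau}{\Delta}+\E\log(M\Delta)\le\log(1+\kappa)+2+\log11 .
\]
The function $\kappa-\log(1+\kappa)$ increases, and exceeds $4.48$ at $\kappa=6.5$. Since $2+\log11<4.40$, we have $\kappa<6.5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Every log-concave density $g$ on $\mathbb{R}$ satisfies $h(g)\le1-\log\sup g$ \cite{BM}. With (\ref{eq:primal}), this gives $\Phi\le\log(1+e^{h(g)})\le\log(1+e\ell)$.

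On $[t^+,A]$, we have $\phi(x)\ge\phi(x_1)=\log(\ell/p)\ge L$. Put $u=\phi(x)-\phi(x_1)$. Integrating $g$ between $x_1$ and $x$, and using log-concavity,
\[
1\ge\frac{|x-x_1|}{\ell}\int_0^1e^{-uy}dy\ge\frac{|x-x_1|}{\ell(1+u)} .
\]
This proves (\ref{eq:shape}).

It remains to treat $0\le x<t$ with $t-x\le\ell$. If $\phi'(t)>0$, then $x_1=t$, and convexity gives
\[
\ell=\int_t^Ae^{\phi(t)-\phi(y)}dy\le1/\phi'(t).
\]
Thus $\phi'(t)\le1/\ell$ in all cases, and $\phi(x)\ge\phi(t)-\phi'(t)(t-x)\ge L-1$.
\end{proof}

\end{document}
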